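# The Exact Size of a Stable Covariance Wavelet Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal Component Analysis (PCA) describes an $N$-dimensional signal with $N$ spectrally localized coefficients, but it is unstable under covariance perturbations. Covariance wavelets, on which Covariance Scattering Transforms (CSTs) are built, are stable but spend $JN$ coefficients on $J$ spectral bands. We ask how much of this redundancy is necessary. We prove that the smallest invertible transform that resolves $J\le N$ bands and depends continuously on the covariance has exactly $JN-J(J-1)/2$ coefficients. At all finer resolutions it has exactly $N(N+1)/2$. The lower bound is topological and persists when the eigengaps are large. It is attained by new wavelets that are tuned to the eigenvalues of nested submatrices. Their estimation error from $n$ Gaussian samples is $\mathcal O(\sqrt{N/n})$, whereas below the critical size the worst-case error stays above a positive constant for every $n$. We also prove an uncertainty principle for wavelets without compact support, and we show that no continuous aggregation avoids a similar cost in deep CSTs.

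## Introduction

Covariance Scattering Transforms (Cavallo et al. 2025) filter a signal with a bank of functions of the covariance matrix, apply a nonlinearity, and repeat. They need no training, and they share the robustness of coVariance Neural Networks (Sihag et al. 2022) to estimation errors. Their drawback is size, since the first layer is already $J$ times larger than the input. Averaging shrinks the output but discards information, and Cavallo et al. leave the design of better aggregations open.

For one fixed covariance, the extra coefficients are superfluous. A band containing $k$ eigenvalues is described by $k$ numbers, so $N$ numbers suffice in total. One might therefore expect a careful downsampling to combine the size of PCA with the stability of wavelets. The downsampling could adapt to the covariance and move coefficients from one band to another as they are needed.

We show that such adaptation saves exactly $\binom J2$ coefficients, however large $N$ is. Our contributions are the following.

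- We determine the minimum size of a stable localized transform for every dimension and resolution, and also for every fixed spectrum. We introduce *Ritz wavelets*, which attain it.
- We show that this size is also the threshold for uniformly consistent estimation from samples, even among discontinuous transforms.
- We extend the obstruction to arbitrary frames, as a tradeoff between redundancy and spectral spread, and to CSTs of any depth with nonlinear, covariance-dependent aggregation.

## Background

A covariance $C\in\mathbb R^{N\times N}$ with largest eigenvalue $w_1>0$ has wavelet operator $T=C/w_1$. Let $\mathcal T_N$ be the set of symmetric $N\times N$ matrices with spectrum in $[0,1]$, where $N\ge2$. For a diagonal $\Lambda\in\mathcal T_N$, let $\mathcal O_\Lambda=\{V\Lambda V^\top: V^\top V=I\}$ be the set of operators with that spectrum. We write $e_i$ for the standard basis vectors and $\|\cdot\|$ for the Euclidean and spectral norms.

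**Covariance wavelets and CSTs.** A bank of $J$ wavelet functions $h$ maps $x$ to the $J$ vectors $h(T)x$. A CST applies a nonlinearity $\rho$, usually the absolute value, iterates, and passes each resulting vector through an aggregation $U$.

**Covariance frames.** A general linear transform of size $M$ is a map $T\mapsto\Psi(T)\in\mathbb R^{M\times N}$. Its rows $\psi_a(T)$ are its *atoms*. The atoms of PCA are eigenvectors, and those of a wavelet bank are the vectors $h(T)e_i$. The *spectral support* of an atom is the set of eigenvalues of $T$ in whose eigenspaces it has a nonzero component.

**Problem statement.** Given a resolution $0<\delta\le1$, we seek the smallest $M$ that is compatible with three desiderata.

- **D1 (frame).** There are $0<A\le B<\infty$ with $A\|x\|\le\|\Psi(T)x\|\le B\|x\|$ for all $T$ and $x$.
- **D2 ($\delta$-localized).** The spectral support of every nonzero atom has diameter less than $\delta$.
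- **D3 (stable).** $\Psi$ is continuous.

Atoms may vanish or change band as $T$ varies, and no filter structure is imposed. Throughout, we set

$$
J=\lfloor1/\delta\rfloor+1,\qquad 
m(N,r)=\sum_{i=1}^N\min(i,r)=
\begin{cases}rN-\binom r2,& r\le N,\\[2pt] N(N+1)/2,& r\ge N.\end{cases}
$$

## Method

We first define a bank of $J$ covariance wavelets that satisfies D1–D3, and then reduce it to $m(N,J)$ atoms.

### A Reference Filterbank

Let $\omega=(\delta-1/J)/2$, so that $0<\omega\le1/(2J)$. For $1\le j<J$, choose a smooth nondecreasing function $\chi_j$ that equals $0$ up to $j/J-\omega$ and $1$ from $j/J+\omega$ on. Define

$$
\phi=\sum_{j=1}^{J-1}\chi_j,\qquad S=\phi(T),\qquad h_j(s)=(1-|s-j|)_+\quad(0\le j<J).
$$

The warped operator $S$ has spectrum in $[0,J-1]$. With $\chi_0=1$ and $\chi_J=0$, we have $h_j\circ\phi=\chi_j-\chi_{j+1}$. On $[0,1]$ this function is smooth and vanishes outside an open interval of length $\delta$. Moreover $\frac12\le\sum_jh_j^2\le1$ on $[0,J-1]$. Hence the $JN$ atoms $h_j(S)e_i$ satisfy D1–D3.

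### Ritz Wavelets

Let $S_i$ be the leading $i\times i$ block of $S$, and let $\mu_{i1}\le\dots\le\mu_{ii}$ be its eigenvalues, the *Ritz values*. If the last nonzero entry of an eigenvector of $S$ is entry $i$, then its eigenvalue is one of these $i$ numbers. This suggests that node $i$ needs only $i$ filters, placed near its Ritz values.

To move a filter continuously between bands, define windows $g_p$ for $p\in[0,J-1]$ by

$$
g_j=h_j,\qquad g_{j+1/2}=2h_jh_{j+1},
$$

with linear interpolation in $p$ in between. If $|p-j|\le\frac12$, then $g_p$ vanishes wherever $h_j$ does. For $0<\epsilon<\frac12$, let $R_\epsilon$ be the continuous rounding that equals the integer $j$ on $|\mu-j|\le\frac12-\epsilon$ and is linear between these intervals.

**Definition 1.** The *Ritz wavelets* at node $i\le N$ are

$$
h_j(S)e_i\quad(0\le j<J)\quad\text{if } i\ge J,
\qquad\qquad
g_{R_\epsilon(\mu_{ia})}(S)e_i\quad(1\le a\le i)\quad\text{if } i<J.
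$$

There are $m(N,J)$ atoms, and they are continuous and $\delta$-localized. The difficulty is D1, because the bands overlap and we assume no eigengap.

## Theoretical Analysis

Proofs are given in the Appendix.

### Minimum Size

Let $r(\Lambda)$ be the largest number of eigenvalues in $\Lambda$ whose pairwise distances are at least $\delta$.

**Theorem 1.**

*(a) The minimum size of a stable $\delta$-localized frame on $\mathcal T_N$ is $m(N,J)$. The Ritz wavelets attain it for a suitable $\epsilon$ that depends only on $J$. Their frame bounds, and their Lipschitz constant in spectral norm, depend only on $\delta$.*

*(b) For every $\Lambda$, the minimum size of a stable $\delta$-localized frame on $\mathcal O_\Lambda$ is $m(N,r(\Lambda))$. It is attained with $A=B=1$.*

We draw three consequences. First, the redundancy of covariance wavelets is almost entirely forced. For the $N=68$ brain regions studied by Cavallo et al. and seven bands, the reference bank has 476 coefficients and the optimum is 455.

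Second, the cost does not come from close eigenvalues. By part (b), it is paid even when the spectrum is known and well separated.

Third, the cost saturates. Every positive resolution is reached with $N(N+1)/2$ atoms.

Standardizing the data does not remove the obstruction. Let $N$ be even and let $T'\in\mathcal T_{N/2}$ have largest eigenvalue $1$. Then

$$
C=\begin{pmatrix}I&2T'-I\\2T'-I&I\end{pmatrix}
$$

is a correlation matrix, and its operator $C/2$ acts as $T'$ on the fixed subspace $\{(u,u)\}$. Projecting the atoms onto this subspace and applying part (b) gives $M\ge m(N/2,J)$.

### Permutation Equivariance

Ritz wavelets depend on the ordering of the features. We call $\Psi$ *permutation equivariant* if the symmetric group acts on the atom indices so that $\psi_{\pi a}(\Pi T\Pi^\top)=\Pi\psi_a(T)$, where $\Pi$ is the matrix of $\pi$. This covers any mixture of node-level and invariant outputs.

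**Proposition 1.** *If $N\ge\max(9,2J+1)$, every permutation equivariant $\delta$-localized frame on $\mathcal T_N$ has at least $JN$ atoms.*

Under this additional requirement, the reference bank is exactly optimal.

### Stability to Covariance Estimation Errors

Continuity may seem a dispensable requirement when the goal is accurate estimation. The next result shows that estimation has the same threshold. We observe $n$ independent samples $x_t\sim\mathcal N(0,C)$, and write $\hat T$ for the operator of $\hat C=\frac1n\sum_tx_tx_t^\top$.

**Theorem 2.**

*(a) The Ritz wavelets satisfy $\mathbb E\|\Psi(\hat T)-\Psi(T)\|\le K_\delta\sqrt{N/n}$ for every $C\ne0$, where $K_\delta$ depends only on $\delta$.*

*(b) Let $\Lambda$ be positive definite with largest eigenvalue $1$, and let $r=r(\Lambda)\ge2$. Let $\Psi$ be any $\delta$-localized frame on $\mathcal O_\Lambda$, continuous or not, of size $M<m(N,r)$. For every $n$ and every estimator $\hat\Psi$,*

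$$
\sup_{C\in\mathcal O_\Lambda}\mathbb E\|\hat\Psi-\Psi(C)\|\ \ge\ A\,\max\left\{\frac1{1+\sqrt{r-1}},\ \sqrt{1-\frac M{m(N,r)}}\right\}.
$$

If $1/\delta$ is not an integer, we can take $r=\min(N,J)$. One coefficient then separates a vanishing error from an error of at least $A/(1+\sqrt{J-1})$ at every sample size. When $A=B$ and $M\ll m(N,r)$, no estimator does appreciably better in the worst case than $\hat\Psi=0$.

### Wavelets without Compact Support

Diffusion and monic wavelets have spectral tails and violate D2. To cover them, define the *spectral spread* of any frame by

$$
\sigma(T)^2=\frac1N\sum_{a=1}^M\min_{\mu\in\mathbb R}\|(T-\mu I)\psi_a(T)\|^2 .
$$

When $A=B=1$, this is the energy-weighted mean of the spectral variances of the atoms.

**Theorem 3.** *Let $\Lambda$ have eigenvalues $1/N,2/N,\dots,1$. Every stable frame on $\mathcal O_\Lambda$ with $M\le N^2/32$ atoms satisfies*

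$$
\frac MN\,\sup_{T\in\mathcal O_\Lambda}\sigma(T)\ \ge\ \frac A{200}.
$$

PCA has $\sigma=0$, so the inequality is entirely a consequence of stability. The reference bank has $M/N=J$, $\sigma\le\delta/2$ and $A\ge1/\sqrt2$, so the inequality is sharp up to its constant.

### Aggregation in Deep CSTs

We call a nonlinear output $\Phi_a(T,x)$ *$\delta$-localized* if, for each $T$, it depends on $x$ only through its spectral projection onto a set of eigenvalues of diameter less than $\delta$. Suppose that each wavelet of a CST vanishes outside an open interval of length $\delta$. Then all coefficients beyond layer zero are $\delta$-localized, because each sees $x$ only through its first wavelet. This remains true if the aggregation is nonlinear, varies between paths, and depends on $T$.

The modulus discards signs, so we ask for much less than invertibility. Fix $1=\lambda_1>\dots>\lambda_r>0$ with gaps at least $\delta$, and fix orthonormal vectors $q_1,\dots,q_r$ without zero entries. For orthonormal $u_1,\dots,u_r$ in their orthogonal complement, set

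$$
T=\sum_{j=1}^r\lambda_j(q_jq_j^\top+u_ju_j^\top),\qquad x_j^\pm=\frac{q_j\pm u_j}{\sqrt2}. \tag{1}
$$

The signals $x_j^+$ and $x_j^-$ are orthogonal principal directions, so PCA with $2r$ components distinguishes them. So does the first CST layer without aggregation. Indeed $|h(T)x_j^\pm|=|h(\lambda_j)|\,|x_j^\pm|$, and $|x_j^+|$ differs from $|x_j^-|$ wherever $u_j$ is nonzero.

**Theorem 4.** *Let $\Phi(T,x)$ be continuous, with $M$ outputs that are $\delta$-localized and $M_0\le N-2r$ arbitrary outputs. If*

$$
M<r(N-r-M_0)-\binom r2,
$$

*then $\Phi(T,x_j^+)=\Phi(T,x_j^-)$ for some $T$ of the form (1) and some $j$.*

If $1/\delta$ is not an integer and $N>2J$, we can take $r=J$. A CST whose layer zero is averaged then needs $JN-\mathcal O(J^2)$ coefficients, whatever its depth and its other aggregations. This is essentially the size of an unaggregated first layer, although the data lie in a subspace of dimension $2J$.

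The case $r=1$, $M=0$ applies to all wavelets. Every continuous representation with at most $N-2$ outputs confuses two orthogonal principal directions of some rank-two covariance.

## Related Works

**Wavelets and their downsampling.** Covariance wavelets adapt spectral graph wavelets (Hammond, Vandergheynst, and Gribonval 2011). The growth of CSTs has so far been handled by pruning and averaging (Cavallo et al. 2025; Sihag et al. 2026). Critically sampled filterbanks (Narang and Ortega 2012; Li, Jin, and Shuman 2019) reach $N$ coefficients on a given graph. Our results limit any such design that varies continuously over covariance matrices.

**Topological obstructions.** It is known that continuous diagonalization (Grove and Pedersen 1984) and continuous canonicalization (Dym, Lawrence, and Siegel 2024) can be impossible. Redundancy is a known remedy, as in the Balian–Low theorem (Daubechies 1992) and for Wannier functions (Kuchment 2009).

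The closest work concerns frames of vector bundles. Ballas, Needham, and Shonkwiler (2023) show that $d+k$ sections suffice for an orientable bundle of rank $k$ over a $d$-manifold. Classical characteristic classes show that the eigenspace bundle of a single band needs $N$ sections (Milnor and Stasheff 1974). This gives the count $JN$ when every atom is permanently assigned to one band. Theorem 1 shows that this count fails for general transforms, and finds the correct one. We know of no earlier exact count that allows atoms to change band or eigenvalues to cross band edges.

**Tools.** Our lower bounds rest on the Borsuk–Ulam theorem for Stiefel manifolds of Chan et al. (2020), which is implicit in Fadell and Husseini (1988). The pairing of Borsuk's theorem with continuous thresholding comes from the theory of nonlinear widths (DeVore et al. 1993). The eigenvalues of all leading blocks form the Gelfand–Zeitlin system (Kostant and Wallach 2006). To our knowledge, they have not been used to construct frames.

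## Conclusions

A stable invertible transform that resolves $J\le N$ covariance bands needs exactly $JN-\binom J2$ coefficients. The tradeoff between size and information in CSTs therefore cannot be removed by a better continuous aggregation.

Our lower bounds are worst-case over the eigenvectors, and they do not exclude smaller transforms that work on a restricted family of covariances. Theorem 4 does not cover signal-dependent pruning, which is discontinuous. The lower frame bound of the Ritz wavelets is independent of $N$, but our proof gives no numerical value for it. Whether the minimum size on all of $\mathcal T_N$ can be attained with $A=B$ remains open.

## References

- Ballas, S.; Needham, T.; and Shonkwiler, C. 2023. On the existence of Parseval frames for vector bundles. arXiv:2312.13488.
- Cavallo, A.; Raghuvanshi, A.; Chepuri, S. P.; and Isufi, E. 2025. Covariance scattering transforms. arXiv:2511.08878.
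- Chan, Y. H.; Chen, S.; Frick, F.; and Hull, J. T. 2020. Borsuk–Ulam theorems for products of spheres and Stiefel manifolds revisited. *Topol. Methods Nonlinear Anal.* arXiv:1902.00935.
- Daubechies, I. 1992. *Ten Lectures on Wavelets*. SIAM.
- DeVore, R.; Kyriazis, G.; Leviatan, D.; and Tikhomirov, V. 1993. Wavelet compression and nonlinear $n$-widths. *Adv. Comput. Math.* 1.
- Dixon, J.; and Mortimer, B. 1996. *Permutation Groups*. Springer.
- Dym, N.; Lawrence, H.; and Siegel, J. 2024. Equivariant frames and the impossibility of continuous canonicalization. *ICML*.
- Fadell, E.; and Husseini, S. 1988. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems* 8.
- Grove, K.; and Pedersen, G. 1984. Diagonalizing matrices over $C(X)$. *J. Funct. Anal.* 59.
- Hammond, D.; Vandergheynst, P.; and Gribonval, R. 2011. Wavelets on graphs via spectral graph theory. *Appl. Comput. Harmon. Anal.* 30.
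- Kostant, B.; and Wallach, N. 2006. Gelfand–Zeitlin theory from the perspective of classical mechanics I. In *Studies in Lie Theory*. Birkhäuser.
- Kuchment, P. 2009. Tight frames of exponentially decaying Wannier functions. *J. Phys. A* 42.
- Li, S.; Jin, Y.; and Shuman, D. 2019. Scalable $M$-channel critically sampled filter banks for graph signals. *IEEE Trans. Signal Process.* 67.
- Milnor, J.; and Stasheff, J. 1974. *Characteristic Classes*. Princeton.
- Narang, S.; and Ortega, A. 2012. Perfect reconstruction two-channel wavelet filter banks for graph structured data. *IEEE Trans. Signal Process.* 60.
- Sihag, S.; Mateos, G.; McMillan, C.; and Ribeiro, A. 2022. coVariance neural networks. *NeurIPS*.
- Sihag, S.; Cavallo, A.; Isufi, E.; Mateos, G.; and Ribeiro, A. 2026. Learning with covariance matrices: Principal component analysis meets learning with graphs. arXiv:2609.10490.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge.

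## Appendix: Proofs

### Two Topological Lemmas

Let $V_{D,k}$ be the space of orthonormal $k$-tuples $(v_1,\dots,v_k)$ in $\mathbb R^D$. We call a family of vector-valued maps $f_1,\dots,f_k$ on $V_{D,k}$ *signed* if each $f_j$ is continuous, odd in $v_j$, and even in every other $v_l$. We use the following result.

> **Borsuk–Ulam theorem** (Chan et al. 2020, Theorem 1.1). Every signed family $f_j:V_{D,k}\to\mathbb R^{D-j}$, $1\le j\le k$, has a common zero.

**Lemma 1.** *Let $y_j:V_{D,k}\to\mathbb R^d$ and $z_j:V_{D,k}\to\mathbb R^M$ be signed families, with $d\ge0$ and $k+d\le D$. There is a point at which the following holds for every $j$: $y_j=0$, and either $z_j=0$ or at least $D-d-j+1$ entries of $z_j$ have magnitude $\|z_j\|_\infty$.*

*Proof.* For $s\ge0$, let $t_s(z)$ be the $(s+1)$-th largest magnitude among the entries of $z$, with $t_s(z)=0$ if $s\ge M$. The map

$$
[\eta_s(z)]_a=\operatorname{sign}(z_a)\,(|z_a|-t_s(z))_+
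$$

is continuous and odd, and it has at most $s$ nonzero entries. Let $G_s$ be an $s\times M$ Vandermonde matrix with distinct nodes. Any $s$ or fewer of its columns are independent, so $G_s\eta_s(z)=0$ implies $\eta_s(z)=0$.

Put $s_j=D-d-j$. The maps $f_j=(y_j,G_{s_j}\eta_{s_j}(z_j))\in\mathbb R^{D-j}$ form a signed family. At a common zero we have $y_j=0$ and $\|z_j\|_\infty=t_{s_j}(z_j)$, which is the claim. ∎

**Lemma 2.** *Let $z_1,\dots,z_r:V_{N,N}\to\mathbb R^M$ be the first $r$ members of a signed family. Suppose that at every point, and for every $j\le r$, some coordinate $a$ satisfies $|z_{ja}|>\max_{l\le r,\,l\ne j}|z_{la}|$, where an empty maximum is $0$. Then $M\ge m(N,r)$.*

*Proof.* For $j\le r$, set

$$
\tilde z_{ja}=\operatorname{sign}(z_{ja})\Big(|z_{ja}|-\max_{l\le r,\,l\ne j}|z_{la}|\Big)_+,
$$

and set $\tilde z_j=0$ for $j>r$. This family is signed. Its first $r$ members never vanish and have disjoint supports. Lemma 1 with $d=0$ gives $M\ge\sum_{j\le r}(N-j+1)=m(N,r)$. ∎

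### The Ritz Wavelets Form a Frame

**Lemma 3.** *For each $J\ge2$ there are $\epsilon,A>0$ such that the atoms of Definition 1 satisfy $\|\Psi x\|\ge A\|x\|$ for every $N$, every $x\in\mathbb R^N$, and every symmetric $S$ with spectrum in $[0,J-1]$.*

*Proof.* Let $\theta(s)$ be the distance from $s$ to $\mathbb Z+\frac12$. On $[0,J-1]$ we have

$$
\theta(s)^2+\sum_j(s-j)^2h_j(s)^2\ \le\ \frac14\sum_jh_j(s)^2. \tag{2}
$$

To see this, write $s=l+\frac12+t$ with $|t|\le\frac12$. The sum on the left is $2(\frac14-t^2)^2$, and the right side is $\frac18+\frac12t^2$. Their difference is $\frac32t^2-2t^4\ge t^2$.

Suppose that the lemma fails. Then there is a sequence of tuples $(\epsilon,N,S,x)$ with $\epsilon\to0$, $\|x\|=1$ and $\|\Psi x\|\to0$. We suppress the sequence index and pass to subsequences freely. We may assume that $q=\min(N,J-1)$ is constant, and we identify $\mathbb R^q$ with the first $q$ coordinates.

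Put $x_j=h_j(S)x$. The entries of $x_j$ beyond $q$ are entries of $\Psi x$, so their joint norm tends to zero. We may therefore assume that

$$
x_j\to z_j\in\mathbb R^q,\qquad S_q\to Q,\qquad R_\epsilon(\mu_{ia})\to p_{ia}.
$$

The values $\mu_{ia}$ converge to the eigenvalues of the leading block $Q_i$. For a vector $z$, let $\ell(z)$ be the position of its last nonzero entry, with $\ell(0)=0$.

**Step 1: the signal concentrates at half-integers.** Suppose that $z_j\ne0$, and let $i=\ell(z_j)$. If $Q_i$ had an eigenvalue in $(j-\frac12,j+\frac12)$, then $h_j(S)e_i$ would eventually be an atom. This would force $[z_j]_i=0$, which is false. Hence $\|(Q_i-jI)z_j\|\ge\frac12\|z_j\|$.

Let $\tau_j$ be the norm of the entries of $(Q-jI)z_j$ beyond position $\ell(z_j)$. We have shown that

$$
\|(Q-jI)z_j\|^2\ge\tfrac14\|z_j\|^2+\tau_j^2, \tag{3}
$$

and this also holds when $z_j=0$. On the other hand, (2) gives

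$$
\|\theta(S)x\|^2+\sum_j\|(S-jI)x_j\|^2\le\tfrac14\sum_j\|x_j\|^2 .
$$

The first $q$ entries of $(S-jI)x_j$ converge to $(Q-jI)z_j$. Comparing with (3), we get $\limsup\|\theta(S)x\|^2+\sum_j\tau_j^2\le0$. Therefore

$$
\|\theta(S)x\|\to0,\qquad \ell\big((Q-jI)z_j\big)\le\ell(z_j)\quad\text{for all } j. \tag{4}
$$

**Step 2: neighboring components cannot cancel in their last entry.** For $0\le j\le J-2$, let $y_j$ be the spectral component of $x$ in $[j,j+1)$ with respect to $S$, where the last interval is closed. Set $y_{-1}=y_{J-1}=0$. Every window $g_p$ is $2$-Lipschitz in $s$. Hence, uniformly in $p$,

$$
\Big\|g_p(S)x-\sum_jg_p(j+\tfrac12)\,y_j\Big\|\le2\|\theta(S)x\|\to0. \tag{5}
$$

In particular, $x_j-\frac12(y_{j-1}+y_j)\to0$. By induction on $j$, each $y_j$ converges to some $b_j\in\mathbb R^q$. The $b_j$ are not all zero, since $\sum_jy_j=x$.

Also $\|(S-(j+\frac12)I)y_j\|\le\|\theta(S)x\|\to0$, so $Qb_j=(j+\frac12)b_j$. It follows that

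$$
z_j=\tfrac12(b_{j-1}+b_j),\qquad (Q-jI)z_j=\tfrac14(b_j-b_{j-1}).
$$

Together with (4), this gives

$$
\max\{\ell(b_{j-1}),\ell(b_j)\}\le\ell(b_{j-1}+b_j),\qquad 0\le j<J. \tag{6}
$$

**Step 3: such a cancellation must occur.** Let $i=\max_l\ell(b_l)\ge1$ and $c_l=[b_l]_i$. Choose $j$ to maximize $|c_j|$, so that $c_j\neq0$. The vector $b_j$ is supported on the first $i$ coordinates, so $j+\frac12$ is an eigenvalue of $Q_i$. Hence $p=p_{ia}\in[j,j+1]$ for some $a$.

The window $g_p$ equals $\frac12$ at $j+\frac12$. It equals $\kappa/2$ at one neighboring point $j'+\frac12$, where $j'=j\pm1$ and $0\le\kappa\le1$. It vanishes at all other half-integers. By (5), the coefficient of $x$ on atom $(i,a)$ converges to $\frac12(c_j+\kappa c_{j'})$, and this limit must be zero.

Since $|c_{j'}|\le|c_j|$, we get $c_{j'}=-c_j$. Thus $\ell(b_j+b_{j'})<i=\ell(b_j)$, which contradicts (6). ∎

### Proof of Theorem 1

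**Lower bounds.** Let $r=r(\Lambda)$, and order $\Lambda$ so that its first $r$ eigenvalues are pairwise at least $\delta$ apart. For $V=(v_1,\dots,v_N)\in V_{N,N}$, set

$$
z_j=\Psi(V\Lambda V^\top)\,v_j. \tag{7}
$$

Changing the sign of a column of $V$ does not change $V\Lambda V^\top$, so D3 makes this family signed. By D1, $z_j\ne0$. By D2, the vectors $z_1,\dots,z_r$ have disjoint supports. Lemma 2 gives $M\ge m(N,r)$.

For part (a), choose a spectrum containing $\min(N,J)$ equally spaced points from $0$ to $1$. Their gaps are at least $1/(J-1)\ge\delta$, and $m(N,\min(N,J))=m(N,J)$.

**Upper bound in (a).** Lemma 3 gives the lower frame bound. The matrix $\Psi$ consists of rows of the reference bank and at most $\binom J2$ further rows of norm at most $1$. Hence $B^2\le1+\binom J2$.

It remains to prove the Lipschitz bound. A smooth function on $[0,1]$ can be written as $f(\lambda)=\int\hat f(\xi)e^{\mathrm i\xi\lambda}d\xi$ with $\hat f$ rapidly decreasing. Since $\|e^{\mathrm i\xi T}-e^{\mathrm i\xi T'}\|\le|\xi|\,\|T-T'\|$, we get

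$$
\|f(T)-f(T')\|\le\|T-T'\|\int|\xi\hat f(\xi)|\,d\xi .
$$

Apply this to $\phi$ and to the $2J-1$ smooth functions $g_p\circ\phi$ with $2p\in\mathbb Z$. By convex combination, $S$ and all $g_p(S)$ are Lipschitz in $T$, with a constant that depends only on $\delta$.

The Ritz values are $1$-Lipschitz in $S$ by Weyl's inequality. The rounding $R_\epsilon$ is $1/(2\epsilon)$-Lipschitz, and $\|g_p-g_{p'}\|_\infty\le2|p-p'|$. Summing over the $J$ blocks and the at most $\binom J2$ further rows gives a Lipschitz constant for $\Psi$ that is independent of $N$.

**Upper bound in (b).** Group the eigenvalues greedily. Each cluster starts at the smallest unassigned eigenvalue $\lambda$ and contains those in $[\lambda,\lambda+\delta)$. The starting points are at least $\delta$ apart and each cluster has diameter less than $\delta$, so there are exactly $r$ clusters.

If $r=1$, use the standard basis. Otherwise, let $\phi$ number the clusters $0,\dots,r-1$, and apply Definition 1 and Lemma 3 to $S=\phi(T)$ with $r$ in place of $J$. This gives a continuous frame of $m(N,r)$ atoms, each lying in one eigenspace of $S$. The matrix $F=\Psi^\top\Psi$ therefore commutes with $S$. The atoms $F^{-1/2}\psi_a$ remain continuous and localized, and they have $A=B=1$. ∎

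### Proof of Proposition 1

Suppose that $M<JN$, so that $M<\binom N2$. For $N\ge9$, a subgroup of the symmetric group with index below $\binom N2$ either contains the alternating group or fixes a point (Dixon and Mortimer 1996, Theorem 5.2B). This applies to the stabilizer of every atom index.

For $1\le k\le J<N/2$, let $E_k$ be the real Fourier plane of frequency $k$. Let $T$ equal $(k-1)/(J-1)$ on $E_k$ and zero on the complement of these planes. The cyclic shift $\pi$ commutes with $T$ and rotates $E_k$ by $2\pi k/N$. In particular, $\psi_{\pi a}(T)=\Pi\psi_a(T)$.

Let $I_k$ be the set of indices whose atoms have a nonzero component in $E_k$. These sets are nonempty by D1, disjoint by D2, and invariant under $\pi$. If $a\in I_k$, then $\pi^2a\ne a$, because $\Pi^2$ fixes no nonzero vector of $E_k$. As $\pi^2$ is even, the stabilizer of $a$ must fix a point. It therefore contains no nontrivial power of $\pi$. Hence $|I_k|\ge N$ and $M\ge JN$, a contradiction. ∎

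### Proof of Theorem 2

**Part (a).** Weyl's inequality gives $\|\hat T-T\|\le2\|\hat C-C\|/w_1$. For $n\ge N$, we have $\mathbb E\|\hat C-C\|\le Kw_1\sqrt{N/n}$ with an absolute constant $K$ (Vershynin 2018, Theorem 4.7.1). For $n<N$, we use $\|\hat T-T\|\le1$. The Lipschitz bound of Theorem 1 completes the proof.

**Part (b).** Here $C=T$. Let $\Delta$ denote the supremum in the statement, which we may assume is finite. Define $z_j$ as in (7). For $j\le r$, these vectors have disjoint supports $I_j$ and norms in $[A,B]$, but they need not be continuous.

Let $\operatorname{proj}$ be the projection onto the Euclidean ball of radius $B$, and set

$$
\bar z_j(V)=\mathbb E_{V\Lambda V^\top}\big[\operatorname{proj}(\hat\Psi v_j)\big].
$$

The integrand is bounded, and it is continuous and odd in $v_j$. The law of the samples is continuous in $V$ in total variation, because $\Lambda$ is positive definite. Hence $(\bar z_j)$ is a signed family. The projection is nonexpansive and fixes $z_j$, so $\|\bar z_j-z_j\|\le\Delta$.

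*First term.* Suppose that $\Delta<A/(1+\sqrt{r-1})$. At every $V$ and for every $j\le r$,

$$
\sum_{a\in I_j}\bar z_{ja}^2\ \ge\ (A-\Delta)^2\ >\ (r-1)\Delta^2\ \ge\sum_{l\le r,\,l\ne j}\ \sum_{a\in I_j}\bar z_{la}^2 .
$$

Thus $\bar z_j$ strictly dominates the other vectors at some coordinate. Lemma 2 gives $M\ge m(N,r)$, a contradiction.

*Second term.* Take the point that Lemma 1 provides for $(\bar z_j)$ with $d=0$. Fix $j\le r$, put $s=|I_j|$ and $k=N-j+1$, and suppose that $s<k$. Let $\alpha$ and $\beta$ be the norms of $\bar z_j-z_j$ on $I_j$ and on its complement. Lemma 1 gives $\beta^2\ge(k-s)\|\bar z_j\|_\infty^2$. By the Cauchy–Schwarz inequality,

$$
A\le\|z_j\|\le\alpha+\sqrt s\,\|\bar z_j\|_\infty\le\alpha+\beta\sqrt{\frac s{k-s}}\le\Delta\sqrt{\frac k{k-s}} .
$$

Hence $|I_j|\ge(1-\Delta^2/A^2)(N-j+1)$, and this also holds when $s\ge k$. Summing over $j\le r$ gives $M\ge(1-\Delta^2/A^2)\,m(N,r)$. ∎

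### Proof of Theorem 3

Apply Lemma 1 with $d=0$ to the family (7), and let $T$ be the resulting operator. For $j\le\lceil N/2\rceil$, we have $\|z_j\|_\infty^2\le2\|z_j\|^2/N$. Any set of at most $N/4$ coordinates therefore carries at most half of the energy $\|z_j\|^2\ge A^2$.

Let $\mu_a$ be minimizers in the definition of $\sigma(T)$, so that

$$
N\sigma(T)^2=\sum_j\sum_a(\lambda_j-\mu_a)^2z_{ja}^2 .
$$

Put $t=N/(64M)$. Each $\mu_a$ lies within distance $t$ of at most $2tN+1$ eigenvalues. The number of $j$ for which more than $N/4$ of the $\mu_a$ lie within distance $t$ of $\lambda_j$ is thus at most

$$
\frac{4M(2tN+1)}N=\frac N8+\frac{4M}N\le\frac N4 .
$$

At least $N/4$ indices $j\le\lceil N/2\rceil$ remain, and each contributes at least $t^2A^2/2$ to the double sum. Hence $\sigma(T)\ge tA/\sqrt8\ge AN/(200M)$. ∎

### Proof of Theorem 4

The tuples $(u_1,\dots,u_r)$ in (1) form a copy of $V_{N-r,r}$. Write

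$$
\Phi(T,x_j^+)-\Phi(T,x_j^-)=(y_j,z_j)\in\mathbb R^{M_0}\times\mathbb R^M,
$$

where $z_j$ collects the localized outputs. Changing the sign of $u_j$ fixes $T$, exchanges $x_j^+$ and $x_j^-$, and fixes the other pairs. Both families are therefore signed.

If the spectral set of a localized output does not contain $\lambda_j$, then both $x_j^\pm$ project to zero, and that entry of $z_j$ vanishes. No such set contains two of the $\lambda_j$, so the vectors $z_j$ have disjoint supports.

Apply Lemma 1 with $D=N-r$, $k=r$ and $d=M_0$. At the resulting point, all $y_j$ vanish. If no $z_j$ vanished there, we would have

$$
M\ge\sum_{j=1}^r(N-r-M_0-j+1)=r(N-r-M_0)-\binom r2,
$$

contrary to the hypothesis. Hence $\Phi(T,x_j^+)=\Phi(T,x_j^-)$ for some $j$. ∎
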